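# Causal Discovery with Latent Confounders and Oscillating Sensors

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-nonlinear causal models with latent confounders assume that each variable is read through an unknown smooth and invertible sensor. We ask what remains of a confounder when the sensors oscillate instead. We show that smooth sensors can conceal it perfectly. For a Gaussian confounder with any number of children and any loadings, there are infinitely differentiable sensors whose readings are mutually independent. Other such sensors make the readings Markov and faithful to any prescribed causal graph. In contrast, periodic sensors conceal nothing, even when period and waveform are unknown. For every graph and any number of confounders, they identify the same causal parameters as invertible sensors.

## 1. Introduction

We can only discover a latent confounder through the dependencies it creates. In linear models these have a recognizable form: the covariances of four children of one confounder satisfy the tetrad constraints (Silva et al., 2006). Kaltenpoth & Vreeken (2023) carry this idea to a nonlinear model, in which a linear Gaussian system is observed through unknown elementwise functions. We call these functions *sensors*. Their argument needs invertible sensors, which preserve mutual information.

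Many instruments are not invertible. A phase detector wraps around, and an interferometer reports the cosine of a distorted path length. Each reading then has infinitely many possible inputs. Still, such a sensor adds no noise, is locally invertible almost everywhere, and sees only its own variable. Can sensors of this kind conceal a confounder, or make it look like something else?

We show that they can do both, exactly. We construct sensors $\cos(2\pi\vartheta_j(y))$, with $\vartheta_j$ smooth and increasing, under which the children of one confounder have precisely the conditional independences of any graph we choose. This includes the empty graph, however strong the confounder and however many children it has.

We then show that this is impossible for periodic sensors. Although they too fold the line infinitely often, the readings determine the whole correlation matrix of the underlying system up to the signs of the variables.

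We sketch the arguments in Section 3 and give complete proofs in Appendices A and B.

## 2. Preliminaries

### 2.1. Notation

We write $X=(X_1,\dots,X_m)$ for the readings, $Y$ for the variables being read, and $Z$ for the confounders. The standard normal density is $\varphi$, and the density of $N(0,R)$ is $\varphi_R$. A distribution is *Markov and faithful* to a directed acyclic graph (DAG) if its conditional independences are exactly the d-separations among its variables.

### 2.2. The Causal Model

We use the model of Kaltenpoth & Vreeken (2023),
$$Y=A^\top Y+B^\top Z+\epsilon,\qquad X_j=\tau_j(Y_j).\tag{1}$$
Here $A$ is acyclic, and the entries of $Z$ and $\epsilon$ are independent centered Gaussians with positive variances. Hence $Y\sim N(0,\Sigma)$ with $\Sigma$ positive definite. The basic case has one confounder and no other edges,
$$Y_j=b_jZ+\epsilon_j,\qquad b_j\ne0.\tag{2}$$
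As sensors absorb changes of scale, we take $Z$ and all $\epsilon_j$ in (2) to be standard normal.

### 2.3. Oscillating Sensors

A *chirp* is a sensor $\cos(2\pi\vartheta(y))$, where $\vartheta$ is an increasing $C^\infty$ diffeomorphism of $\mathbb R$. It is smooth, and has finitely many critical points in each bounded interval. When $\vartheta$ is affine, it is periodic.

**Problem Statement.** *Given the distribution of $X$ under (1) with unknown oscillating sensors, determine what can be learned about the confounders and the graph.*

## 3. Theory

### 3.1. Concealing a Confounder

Consider (2) with the sensors $\cos(\omega y)$. For large $\omega$ the readings are nearly independent. They are never exactly independent, since
$$\operatorname{cov}(X_1,X_2)=e^{-\omega^2(2+b_1^2+b_2^2)/2}\big(\cosh(\omega^2b_1b_2)-1\big)>0.$$
Exact independence is an identity between functions of $m$ variables, and we control only $m$ functions of one variable. Our main result is that it can nevertheless be achieved.

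**Theorem 1 (Concealment).** *Let $Y$ follow (2), with arbitrary $m$ and loadings, and let $d\ge0$. There is an $\eta>0$ with the following property. Let $q$ be a probability density on $(\mathbb R/\mathbb Z)^m$ that is a trigonometric polynomial of degree at most $d$ in each variable, with $\|q-1\|_\infty\le\eta$. Then there are increasing $C^\infty$ diffeomorphisms $\vartheta_j$ of $\mathbb R$ such that*
$$\big(\vartheta_1(Y_1),\dots,\vartheta_m(Y_m)\big)\bmod 1$$
*has density exactly $q$. In particular, there are chirps whose readings are mutually independent.*

*Proof Sketch.* We build a space $V_j$ of functions of $Z$ for each variable, such that products across different variables have mean zero. Each $V_j$ is spanned by polynomial multiples of a sparse sequence of functions. Because polynomials in one variable multiply to polynomials in one variable, the number of constraints stays small enough to solve. We next show that any point mass can be moved into $V_j$ by a smooth correction supported far away. Finally, we construct $\vartheta_j$ outward from the origin, repairing the error from each interval further out. □

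Choosing $q$ lets the confounder pass for a different causal structure.

**Corollary 2 (Imitation).** *Let $Y$ follow (2), and let $G$ be any DAG on $X_1,\dots,X_m$, possibly with further hidden nodes. There are chirps for which $X$ is Markov and faithful to $G$.*

Thus even an oracle for conditional independence can report colliders and causal chains in a system where no measured variable causes another.

### 3.2. Identifiability

Next, we turn to periodic sensors. If we knew that $X=Y\bmod1$, the Fourier coefficients $E\,e^{2\pi ik^\top X}=e^{-2\pi^2k^\top\Sigma k}$ would reveal $\Sigma$. We know neither the period nor the waveform, and assume only the following.

**Assumption 1.** *Each $\tau_j$ is Borel, and $X_j$ is not purely discrete. Either $\tau_j$ has a period $L_j>0$ and $I_j=[0,L_j)$, or we set $L_j=0$ and $I_j=\mathbb R$. Every reading that is not an atom of $X_j$ has finitely many preimages in $I_j$.*

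This covers sinusoids, sawtooth waves and clipped waves. The option $L_j=0$ lets us mix them with ordinary sensors, including invertible ones.

**Theorem 3 (Identifiability).** *Let $Y\sim N(0,R)$ and $Y'\sim N(0,R')$, with positive definite correlation matrices, and let $\tau$ and $\tau'$ satisfy Assumption 1. If $\tau(Y)$ and $\tau'(Y')$ have the same distribution, then $R'=DRD$ for a diagonal matrix $D$ with entries $\pm1$.*

*Proof Sketch.* The density of $X$ is a finite sum of Gaussians times Riemann theta functions, evaluated at the inverse branches of the sensors. By the Ax–Schanuel theorem, such terms can cancel only if their branches are affinely related. What remains is an identity between two mixtures of Gaussians, whose components must agree. □

**Corollary 4.** *Two parameter settings of (1) can generate the same distribution under Assumption 1 if and only if $\Sigma'=\Delta\Sigma\Delta$ for an invertible diagonal matrix $\Delta$. Moreover, under Assumption 1, $X_i$ and $X_j$ are independent if and only if $\Sigma_{ij}=0$.*

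This is the same equivalence as for invertible sensors. The readings determine which minors of $\Sigma$ vanish, and hence all tetrad constraints and all conditional independences of $Y$. No sparsity is needed.

Note that with free noise variances, Markov equivalent DAGs generate the same matrices $\Sigma$, so no sensors can distinguish them. We therefore do not use the strictly nonlinear case of Theorem 1 of Kaltenpoth & Vreeken (2023), which asserts identifiability of $A$ itself.

## 4. Related Work

The standard theory of post-nonlinear mixtures (Taleb & Jutten, 1999) and post-nonlinear causal models (Zhang & Hyvärinen, 2009) assumes invertible sensors. Ilin & Honkela (2004) treat non-invertible ones empirically. With monotone sensors, (1) is a nonparanormal model (Liu et al., 2009), for which rank correlations permit causal discovery (Harris & Drton, 2013).

Closest to Theorem 3 is the work of Morrison et al. (2022) and Shah et al. (2025) on non-monotone transformations of Gaussians. They show that, under conditions on the transformations, the observed precision matrix approximately retains the zeros of a latent precision matrix close to the identity. Theorem 3 is exact and holds for every correlation matrix. Hofert & Pang (2025) study copulas produced by maps with countably many monotone pieces, with a focus on their dependence properties.

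For readings with finitely many values, exact concealment follows from Lyapunov's convexity theorem, as in the purification results of Dvoretzky et al. (1951). That argument handles finitely many constraints and gives discontinuous sensors. Smooth maps to independent variables are familiar from nonlinear ICA (Hyvärinen & Pajunen, 1999), but each output there may use several inputs. We know of no earlier version of Theorem 1.

We borrow several tools. Appendix A uses a form of the Bargmann (1961) transform, and its ever faster oscillations are in the spirit of Nash (1954). The faithfulness argument follows Geiger et al. (1990) and Meek (1995). Appendix B rests on the theorems of Ax (1972) and Kirby (2009), and on a classical argument from differential algebra (Kolchin, 1968).

## 5. Conclusion

Smooth sensors can erase a confounder or make it imitate any causal graph, while periodic sensors preserve everything that invertible ones do. Smoothness alone therefore cannot replace invertibility, but periodicity with finitely many preimages per period can.

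Our results concern distributions and give no finite-sample guarantees. The chirps we construct oscillate very quickly, and the dependencies they imitate are weak. Our construction also uses that $Z$ is one-dimensional. Whether smooth sensors can erase every model of the form (1) remains open.

## A. Proofs for Section 3.1

Notation is local to each appendix. Constants $c,C>0$ depend only on $m$ and the loadings, and $C_r$ also on $r$. We write $\|f\|_{C^r}$ for the largest supremum norm among $f,f',\dots,f^{(r)}$.

We identify a function $f$ with the measure $f(y)\,dy$. For a signed measure $\nu$, let
$$\tilde\nu(t)=\int\varphi(y-t)\,d\nu(y).$$
Let $\mathsf D=y-d/dy$. Integration by parts gives $\widetilde{\mathsf Df}(t)=t\tilde f(t)$. The orthonormal Hermite functions are $h_a=\mathsf D^ah_0/\sqrt{2^aa!}$, with $h_0=\pi^{-1/4}e^{-y^2/2}$. Using $\|h_a\|_\infty\le1$ and $h_a'=\sqrt{a/2}\,h_{a-1}-\sqrt{(a+1)/2}\,h_{a+1}$, we obtain
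$$\tilde h_a(t)=\frac{c_0\,t^ae^{-t^2/4}}{\sqrt{2^aa!}},\qquad \|\mathsf D^kh_a\|_{C^r}\le C_r\big(2(a+k+r)\big)^{(k+r)/2},\tag{3}$$
where $c_0>0$ is a constant.

### A.1. Functions with Prescribed Mixed Moments

We work in *stages* $n\ge n_0$. Stage $n$ belongs to the variable $j(n)\equiv n\pmod m$. The first $2dm$ stages are *base stages*. Put
$$K_n=2^{5n^2},\qquad E_n=2^{6n^2},\qquad d_n=mK_{n+m}.$$
Given functions $g_n$, let $\nu_n=g_n$ at base stages and $\nu_n=\delta_0+g_n$ at all others. Define
$$U_n(z)=\tilde\nu_n(b_{j(n)}z),\qquad U_J=\prod_{n\in J}U_n,\qquad U_\emptyset=1.$$

**Lemma 5.** *For every large $n_0$ there is an $\eta_0>0$ with the following property. Let $c_J\in[-\eta_0,\eta_0]$ be given for each nonempty set $J$ of at most $m$ base stages. Then there are real smooth functions $g_n$ such that:*

1. *$E\,U_J(Z)=c_J$ for these sets $J$.*
2. *$E\,Z^DU_J(Z)=0$ whenever $1\le|J|\le m$, the stage $n=\max J$ is not a base stage, and $0\le D\le d_n$.*
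3. *$\|\mathsf D^kg_n\|_{C^r}\le C_r^k\,k^{2k/3}$ for all $r$ and all $k\ge K_n$. At base stages, $\|g_n\|_{C^2}\le1/n_0$.*

*Proof.* **Step 1: the parts of $g_n$.** We take $g_n$ to be the sum of a filter, markers and a correction.

The *filter* $e_n$ is zero at base stages. Otherwise let $M=3E_{n+1}$, and define $e_n$ by its Fourier transform
$$\hat e_n(\xi)=-e^{-\xi^2/2}\sum_{a<M}\frac{(\xi^2/2)^a}{a!}.$$
It is a real combination of $h_0,\dots,h_{2M}$. Since $|\hat e_n|\le1$ and each summand has integral at most $\sqrt{2\pi}$ in modulus, $\|e_n\|_2^2\le M$. The Fourier transform of $\widetilde{\delta_0+e_n}$ is $e^{-\xi^2}\sum_{a\ge M}(\xi^2/2)^a/a!$. For complex $\xi$ its modulus is at most
$$(2/3)^M\exp\big(-\tfrac14(\operatorname{Re}\xi)^2+\tfrac74(\operatorname{Im}\xi)^2\big).$$
Shifting the contour in the inversion formula gives
$$\big|\widetilde{\delta_0+e_n}(t)\big|\le Ce^{-E_{n+1}}\Gamma(t),\qquad \Gamma(t):=e^{-(\operatorname{Re}t)^2/7+(\operatorname{Im}t)^2}.$$

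For the *markers*, let $\mathcal J_N$ consist of all sets of at most $m-1$ stages before $N$, including the empty set. Then $|\mathcal J_N|\le N^m$. Assign to these sets distinct points
$$\zeta_{N,J}\in\{iN\sqrt{E_N}:\ i=1,\dots,N^m\}.$$
For every $N>n$ and every $J\in\mathcal J_N$ containing $n$, we add to $g_n$ the function $\sqrt2\,e^{-E_N}\exp(-(y-b_{j(n)}\zeta_{N,J})^2/2)$. It contributes
$$e^{-E_N}\exp\big(-b_{j(n)}^2(z-\zeta_{N,J})^2/4\big)$$
to $U_n$. These amplitudes $e^{-E_N}$ sum to at most $e^{-E_{n+1}/2}$.

The *correction* is a series $\gamma_n=\sum_a\alpha_ah_a$, chosen by induction on $n$, with
$$\|\gamma_n\|_\sharp:=\sum_a2^a|\alpha_a|\le e^{-E_{n+1}/4}.\tag{4}$$
By (3) and $|t|^a/\sqrt{8^aa!}\le e^{|t|^2/16}$, we have $|\tilde\gamma_n|\le C\|\gamma_n\|_\sharp\,\Gamma$.

Fix $n$, and suppose that (4) holds at all earlier stages $i$. For large $n_0$ the bounds above give
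$$|U_i(z)|\le e^{C(\operatorname{Im}z)^2}.\tag{5}$$
Let $z\in[\zeta_{n,J},\zeta_{n,J}+1]$. The origin and all other marker centers are at distance at least $n\sqrt{E_n}/2$ from $z$. Therefore
$$U_i(z)=\mathbf 1\{i\in J\}\,e^{-E_n}e^{-b_{j(i)}^2(z-\zeta_{n,J})^2/4}+O\big(e^{-cn^2E_n}\big).\tag{6}$$

**Step 2: quantitative linear independence.** For a polynomial $P$, let $\|P\|$ be the sum of the moduli of its coefficients. Let $w=\sum_{J\in\mathcal J_n}P_JU_J$, with real polynomials of degree at most $d_n$ and $\max_J\|P_J\|=1$. Writing $b=b_{j(n)}$, we claim that
$$\|w\|_*:=\sup_a2^{-a}\big|E\,\tilde h_a(bZ)w(Z)\big|\ge\exp\big(-Cn^{2m+2}E_n\big).\tag{7}$$

Choose $J$ to maximize $\|P_J\|e^{-2|J|E_n}$, and let $\zeta=\zeta_{n,J}$. Then $\|P_J\|\ge e^{-2mE_n}$. We have $d_n\log(d_n\zeta)=o(E_n)$. By Lagrange interpolation, every $P$ of degree at most $d_n$ therefore satisfies
$$\sup_{[\zeta,\zeta+1]}|P|=\|P\|e^{o(E_n)},$$
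uniformly in $P$. Evaluate $w$ at the point of this interval where $|P_J|$ is largest, and use (6):

- The term of $J$ has modulus $\|P_J\|e^{-|J|E_n+o(E_n)}$.
- By the choice of $J$, the term of each proper subset of $J$ is at most $e^{-E_n+o(E_n)}$ times as large.
- Every other term is at most $e^{-cn^2E_n+o(E_n)}$.

Hence $|w|\ge e^{-3mE_n}$ at this point. As $\zeta\le n^{m+1}\sqrt{E_n}$, the function $W(z)=w(z)e^{-b^2z^2/4}\varphi(z)$ satisfies
$$\sup_{\mathbb R}|W|\ge\exp\big(-Cn^{2m+2}E_n\big).\tag{8}$$

We now bound $\hat W$ on the real line in two ways. By (3), $|\int z^aW|\le C^{a+1}\sqrt{a!}\,\|w\|_*$. Summing the Taylor series gives
$$|\hat W(\xi)|\le C\|w\|_*e^{C\xi^2}.$$
By (5) and $|P_J(z)|\le e^{o(E_n)+|z|^2/4}$, we also have $|W(z)|\le\exp(E_n-(\operatorname{Re}z)^2/4+C(\operatorname{Im}z)^2)$. A contour shift gives
$$|\hat W(\xi)|\le Ce^{E_n}e^{-c\xi^2}.$$
Take the geometric mean of these two bounds, with a small constant weight $\theta>0$ on the first, and integrate over $\xi$. This yields $\sup_{\mathbb R}|W|\le Ce^{E_n}\|w\|_*^\theta$. Together with (8), it proves (7).

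**Step 3: choosing the correction.** By (7), the functions $z^DU_J$ with $D\le d_n$ and $J\in\mathcal J_n$ are linearly independent. Let $U_n^0$ be $U_n$ without its correction. On the span of these functions, define a linear functional by
$$\ell(z^DU_J)=t_{D,J}-E\,Z^DU_J(Z)U_n^0(Z).$$
Here $t_{0,J}=c_{J\cup\{n\}}$ if $n$ is a base stage, and $t_{D,J}=0$ in all other cases.

Set $\eta_0=\exp(-E_{n_0+2dm})$. On the real line $|U_n^0|\le2e^{-E_{n+1}/2}$, and $E|Z|^D\le e^{E_n}$. So the values above are at most $3e^{E_n-E_{n+1}/2}$ in modulus. Since $E_{n+1}=2^{12n+6}E_n$, (7) gives
$$|\ell(w)|\le\tfrac12e^{-E_{n+1}/4}\|w\|_*$$
on the whole span.

The functionals $w\mapsto E\,\tilde\gamma(bZ)w(Z)$ with $\|\gamma\|_\sharp\le1$ form a convex symmetric set with support function $\|\cdot\|_*$. As the dimension is finite, this set contains the open unit ball of the dual norm. Hence some $\gamma_n$ satisfying (4) represents $\ell$. This completes the induction and proves claims 1 and 2.

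**Step 4: sizes.** Let $k\ge K_n$. Then $M\le k^{1.3}$. By (3), the filter contributes at most $C_r^kk^{0.65k}$ to $\|\mathsf D^kg_n\|_{C^r}$. By (3) and (4), the correction contributes at most $C_r^kk^{k/2}$.

For a marker of stage $N$ centered at $t$, write $\mathsf D=t+(y-t-d/dy)$ and expand. It contributes at most $C_r^k(|t|+\sqrt k)^ke^{-E_N}$. Now $|t|\le E_N^{2/3}$, $E_N^{2k/3}e^{-E_N/2}\le C^kk^{2k/3}$, and $\sum_NN^me^{-E_N/2}<\infty$. This proves the first part of claim 3. At base stages there is no filter, so $\|g_n\|_{C^2}\le Ce^{-E_{n+1}/4}\le1/n_0$. □

### A.2. Invisible Measures

Let $k_j$ be the value of $K_n$ at the first stage of variable $j$ that is not a base stage. Each $k\ge k_j$ lies in $[K_n,K_{n+m})$ for exactly one stage $n$ of $j$. For this $n$, put $f_{j,k}=\mathsf D^kg_n$ and
$$v_{j,k}(z)=(b_jz)^kU_n(z)=(b_jz)^k\varphi(b_jz)+\tilde f_{j,k}(b_jz).$$
Let $V_j$ be the closed span of the $v_{j,k}$ in $L^m(\varphi)$.

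Suppose that each $w_j$ is the constant $1$, a function $U_n$ from a base stage of $j$, or an element of $V_j$, and that the last case occurs at least once. Then claim 2 of Lemma 5 and Hölder's inequality give
$$E\prod_{j=1}^mw_j(Z)=0.\tag{9}$$
Fix $j$, and call a measure $\nu$ *invisible* if $z\mapsto\tilde\nu(b_jz)$ lies in $V_j$.

**Lemma 6.** *For each $T>0$ there is a smooth function $\kappa_T(s,y)$ on $[-T,T]\times\mathbb R$ such that $\delta_s+\kappa_T(s,\cdot)$ is invisible for all $s$. It vanishes for $|y|\le T$, and it and each of its derivatives are bounded.*

*Proof.* For compactly supported $\lambda$, let $m_k(\lambda)=\int s^ke^{-s^2/2}d\lambda(s)$. Then
$$\tilde\lambda(t)=\sum_km_k(\lambda)\,t^k\varphi(t)/k!,$$
uniformly in real $t$. Choose $\psi_a\in C_c^\infty$ with $m_k(\psi_a)=\mathbf 1\{k=a\}$ for $a,k<k_j$. Put $\psi^s=\sum_{a<k_j}m_a(\delta_s)\psi_a$ and
$$\kappa(s,\cdot)=-\psi^s+\sum_{k\ge k_j}m_k(\delta_s-\psi^s)\,f_{j,k}/k!.$$
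By claim 3 of Lemma 5, this series converges in every $C^r$ norm, locally uniformly in $s\in\mathbb C$. So $\kappa$ is entire in $s$. The transform of $\delta_s+\kappa(s,\cdot)$ at $b_jz$ is $\sum_{k\ge k_j}m_k(\delta_s-\psi^s)v_{j,k}(z)/k!$, so this measure is invisible.

It remains to move the support. Let $I=[-T-2,T+2]$ and $\mathsf K\lambda=\int\kappa(s,\cdot)\,d\lambda(s)$. Then $\lambda+\mathsf K\lambda$ is invisible for every finite signed measure $\lambda$ on $I$. Let $\chi$ be smooth, supported inside $I$, and equal to $1$ on $[-T,T]$.

The operator $\chi\mathsf K$ is compact on $L^2(I)$, so $1+\chi\mathsf K$ has closed range of finite codimension. A function $h$ orthogonal to the range satisfies $h(s)=-\int\kappa(s,y)\chi(y)h(y)\,dy$. It is thus analytic, and vanishes on $(T,T+1)$ only if it is zero. Hence the range has a finite-dimensional complement $\mathcal N\subset C_c^\infty(T,T+1)$.

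We can therefore solve
$$(1+\chi\mathsf K)\lambda_s-\omega_s=-\chi\,\kappa(s,\cdot),$$
with $(\lambda_s,\omega_s)\in L^2(I)\times\mathcal N$ a bounded linear function of the right side. Then
$$(1+\mathsf K)(\delta_s+\lambda_s)=\delta_s+\omega_s+(1-\chi)\mathsf K(\delta_s+\lambda_s).$$
We take $\kappa_T(s,\cdot)$ to be the sum of the last two terms. □

### A.3. Constructing the Sensors

*Proof of Theorem 1.* Let $\sigma_1,\dots,\sigma_{2d}$ be the functions $\cos2\pi kx$ and $\sin2\pi kx$ for $1\le k\le d$. Let $n(j,1),\dots,n(j,2d)$ be the base stages of variable $j$.

Expand $q-1$ in the products $\prod_{j\in S}\sigma_{a_j}(x_j)$. Let $c_J$ be the coefficient of this product when $J=\{n(j,a_j):j\in S\}$, and let $c_J=0$ for other sets. Then $|c_J|\le2^m\|q-1\|_\infty$. We apply Lemma 5 with $n_0\ge8d$ and take $\eta=2^{-m}\eta_0$. Now fix $j$.

**From a density to a phase.** Call $p(y,x)$ *admissible* if it is smooth and $1$-periodic in $x$, with $\int_0^1p(y,x)\,dx=1$ and $\|p(\cdot,x)-1\|_{C^2}\le1/2$. Let $u$ be smooth, with $u'\ge2$ even and nondecreasing in $|y|$. Put $\Pi(y,x)=\int_0^xp(y,x')\,dx'$, and define $\vartheta$ by
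$$\Pi(y,\vartheta(y))=u(y).$$
We have $\Pi(y,x+1)=\Pi(y,x)+1$ and $|\Pi_y|,|\Pi_{yy}|\le1/2$. So $\vartheta$ is smooth, and $\vartheta'=(u'-\Pi_y)/p\ge1$. Define
$$\mu_x=\sum_{y:\ \vartheta(y)\in x+\mathbb Z}\frac{\delta_y}{\vartheta'(y)}.$$
Then $\int_0^1\mu_x\,dx$ is Lebesgue measure. Given $Z=z$, the density of $\vartheta(Y_j)\bmod1$ at $x$ is $\tilde\mu_x(b_jz)$.

Let $\psi$ be supported in $S_n=\{n-1<|y|<n+1\}$, and suppose that $u'\ge N_n$ there. We claim that
$$\Big|\int\psi\,d\mu_x-\int\psi(y)p(y,x)\,dy\Big|\le\frac{C\|\psi\|_{C^1}}{N_n}.\tag{10}$$
Let $w(y)=u(y)-\Pi(y,x)$. The atoms of $\mu_x$ lie where $w\in\mathbb Z$, and have mass $p/w'$. In the variable $w$, the left side of (10) is the difference between the sum of $\psi p/w'$ over the integers and its integral. This is at most the total variation of $\psi p/w'$. The claim follows from $w'\ge u'/2$, $|w''|\le|u''|+1/2$ and $\int_{S_n}|u''|/(u')^2\le2/N_n$.

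**The recursion.** Let $(\chi_n)_{n\ge0}$ be a smooth partition of unity with $\chi_n$ supported in $S_n$. Choose $N_n$ so that the right side of (10) is at most $2^{-n-3}$ for $\psi=\chi_n$ and for all $\psi=\chi_n\,\partial_y^r\kappa_{n+1}(\cdot,y)$ with $r\le2$ and $y\in\mathbb R$. This choice does not depend on $p$. Fix $u$ accordingly.

Start from
$$p_0(y,x)=1+\sum_a\sigma_a(x)\,g_{n(j,a)}(y),$$
for which $\|p_0(\cdot,x)-1\|_{C^2}\le1/4$. Given an admissible $p_n$, with measures $\mu_{n,x}$, put
$$\rho_{n,x}=\chi_n\cdot\big(\mu_{n,x}-p_n(\cdot,x)\big),\qquad p_{n+1}(y,x)=p_n(y,x)+\int\kappa_{n+1}(s,y)\,d\rho_{n,x}(s).$$
The increment is smooth and periodic in $x$. Its integral over $x$ vanishes because $\int_0^1\rho_{n,x}\,dx=0$. By (10), its $C^2$ norm in $y$ is at most $2^{-n-3}$. So every $p_n$ is admissible.

The increment also vanishes for $|y|\le n+1$. Hence the $p_n$ converge to an admissible $p$ that equals $p_n$ for $|y|\le n+1$. Let $\vartheta_j$ and $\mu_x$ be the phase and measures of $p$. Then $\rho_{n,x}=\chi_n\cdot(\mu_x-p(\cdot,x))$, and summing over $n$ gives
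$$\mu_x=p_0(\cdot,x)+\sum_{n\ge0}\int\big(\delta_s+\kappa_{n+1}(s,\cdot)\big)\,d\rho_{n,x}(s).$$

Each summand is invisible. By (10) with $\psi=\chi_n$, the measures $\rho_{n,x}$ have uniformly bounded total variation. They are supported in $S_n$, so the transforms of the partial sums converge boundedly, and thus in $L^m(\varphi)$. The conditional density of $\vartheta_j(Y_j)\bmod1$ at $x$ is therefore
$$1+\sum_a\sigma_a(x)\,U_{n(j,a)}(Z)+v_x(Z),\qquad v_x\in V_j.$$

The $Y_j$ are independent given $Z$, so the joint density is the expected product of these expressions. By (9), every term containing some $v_x$ vanishes. By claim 1 of Lemma 5, the remaining terms sum to $q$. □

*Proof of Corollary 2.* Let $\pi$ be the law of $\cos2\pi\Theta$ for uniform $\Theta$. It has mean $0$ and variance $1/2$. For small edge weights $c_{ij}$, consider the density
$$\prod_j\Big(1+\sum_{i\in\mathrm{Pa}_G(j)}c_{ij}x_ix_j\Big)$$
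with respect to a product of copies of $\pi$, one for each node of $G$. Each factor is a conditional density, so this law is Markov to $G$. Integrate out the hidden nodes and substitute $x_j=\cos2\pi\theta_j$. The result is a trigonometric polynomial of bounded degree that tends to $1$ as $c\to0$. By Theorem 1, chirps realize this law for all small $c$.

It remains to find a small faithful $c$. Each of the finitely many statements $X_a\perp X_b\mid X_S$ is a polynomial condition on $c$. So it suffices to violate each one for some $c$ when $a$ and $b$ are d-connected given $S$.

In that case there is a d-connecting path with the following property (Geiger et al., 1990; Meek, 1995). From each collider, a possibly trivial directed path leads to $S$ and meets $S$ only at its end. These paths are disjoint, and meet the main path only at their colliders. Let $c$ be nonzero exactly on the edges of all these paths.

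Fix $x_S$ with nonzero entries. The density of $(X_a,X_b,X_S)$ is then $(1,x_a)\,M\,(1,x_b)^\top$, where $M$ is a product of three kinds of matrices:

- $\operatorname{diag}(1,c)$ for each edge between non-colliders on the main path;
- $\operatorname{diag}(1,1/2)$ for each interior non-collider;
- $\begin{pmatrix}1&tc'\\tc&0\end{pmatrix}$ for each collider, where $c,c'$ are its incoming weights and $t$ is a nonzero multiple of an entry of $x_S$.

All are invertible. So $M$ has rank two, and conditional independence fails. □

## B. Proofs for Section 3.2

### B.1. Wrapped Gaussian Densities

Write $\Lambda=\prod_jL_j\mathbb Z=J\mathbb Z^n$, where $J$ has full column rank $n\le m$. With $K=R^{-1}$ and $Q=J^\top KJ$, the density of $Y\bmod\Lambda$ is
$$F(y)=\sum_{\lambda\in\Lambda}\varphi_R(y+\lambda)=\varphi_R(y)\,\theta(J^\top Ky),\qquad\theta(z)=\sum_{k\in\mathbb Z^n}e^{-k^\top z-k^\top Qk/2}.$$
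Single out one coordinate $t$ and write $y=(s,t)$. Then
$$H_s(t):=\frac{F(s,t)}{F(0,t)}=c(s)\,e^{-\omega(s)t}\,\frac{\theta(a(s)+tv)}{\theta(tv)},$$
where $c(s)>0$, $a$ is linear, $v\in\mathbb R^n$, and $\omega(s)$ is the $t$-coordinate of $K(s,0)^\top$.

Call the coordinate *linked* if it is correlated with some other coordinate. Then $\omega\ne0$. Otherwise $F$ factorizes and $H_s$ is constant.

Call $s_1,\dots,s_N$ *generic* if $\omega(s_1),\dots,\omega(s_N)$ are linearly independent over $\mathbb Q$ modulo the rational span of the entries of $v$. For a linked coordinate, all $s$ outside a Lebesgue null set extend a given generic sequence.

We use two published facts.

**Theta functions** (Mumford, 1970; Serre, 1988, Ch. VII). The torus $T=\mathbb C^n/(2\pi i\mathbb Z^n+Q\mathbb Z^n)$ is an abelian variety. For $a_1,\dots,a_N\in\mathbb C^n$ there is a semiabelian variety $S$, an extension of $T$ by $(\mathbb C^*)^N$, with Lie algebra $\mathbb C^n\times\mathbb C^N$ and the following property. Where $\theta(z)\prod_l\theta(z+a_l)\ne0$, algebraic coordinates of $\exp_S(z,w)$ are given by the class of $z$ in $T$ and the numbers $e^{w_l}\theta(z+a_l)/\theta(z)$.

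**Ax–Schanuel** (Ax, 1972; Kirby, 2009, Theorem 3.8). Let $S$ be a complex semiabelian variety of positive dimension, and let $x$ be an analytic curve in its Lie algebra. Suppose that $x$ lies in no translate of the Lie algebra of a proper algebraic subgroup. Then $\mathbb C(x,\exp_Sx)$ has transcendence degree at least $\dim S+1$ over $\mathbb C$.

**Lemma 7.** *Let $H$ and $\bar H$ come from two wrapped Gaussian densities, possibly equal. Let $(s_l)_{l\le N}$ and $(\bar s_l)_{l\le N}$ be generic for them.*

1. *The logarithmic derivatives of all $H_s$, for real $s$, lie in one finitely generated field of meromorphic functions.*
2. *$H_{s_1},\dots,H_{s_N}$ are algebraically independent over $\mathbb C$.*
3. *Let $g,\bar g:\mathbb R\to\mathbb R$ be analytic, with $1,g,\bar g$ linearly independent. Then the quotients $H_{s_l}(g)/\bar H_{\bar s_l}(\bar g)$ generate a field of transcendence degree at least $N-2m-1$.*

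*Proof.* (1) For $k\in\mathbb Z^n$ we have $\theta(z+2\pi ik)=\theta(z)$ and $\theta(z+Qk)=e^{k^\top z+k^\top Qk/2}\theta(z)$. So $\partial_v\log(\theta(z+a(s))/\theta(z))$ is a rational function on $T$, regular at $0$. Its restriction to $z=tv$ lies in the function field of the Zariski closure of this curve. That field does not depend on $s$.

(2) Take a polynomial relation, clear the denominator $\theta(tv)$, and restrict to imaginary $t$. The monomial with exponents $(d_l)$ becomes a nonzero absolutely convergent series of exponentials $e^{-\lambda t}$, with $\lambda\in\sum_ld_l\omega(s_l)+v^\top\mathbb Z^n$. These sets are disjoint for different monomials. By uniqueness of the coefficients of such series, the relation is trivial.

(3) Let $S$ be the semiabelian variety for $a_l=a(s_l)$, and put $\xi=(v,-\omega(s_1),\dots,-\omega(s_N))$. Up to constant factors, the last $N$ coordinates of $\exp_S(t\xi)$ are the $H_{s_l}(t)$. By (2), the Zariski closure $S_0$ of $\exp_S(\mathbb C\xi)$ is a semiabelian variety of dimension at least $N$. Define $\bar\xi$ and $\bar S_0$ in the same way.

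Consider the curve $x=(g\xi,\bar g\bar\xi)$. Its differences span $\mathbb C\xi\times\mathbb C\bar\xi$, which lies in the Lie algebra of no proper algebraic subgroup of $S_0\times\bar S_0$. By Ax–Schanuel, $\mathbb C(x,\exp x)$ has transcendence degree at least $2N+1$.

This field is generated by $g$ and $\bar g$, the coordinates in the two abelian varieties, the $N$ functions $H_{s_l}(g)$, and the quotients. All but the quotients contribute at most $2+2m+N$. □

### B.2. Inverse Branches

Let $P_j\ne0$ be the non-atomic part of the law of $X_j$. It is the same in both models. By the Lusin–Novikov theorem (Kechris, 1995, Theorem 18.10), the points of $I_j$ whose readings are not atoms split into countably many Borel sets on which $\tau_j$ is injective. We call the inverse maps $g$ the *branches*. Each reading lies in the domain of finitely many of them.

The *weight* $w$ of a branch $g$ is defined by $\mathrm{Leb}(g(E))=\int_Ew\,dP_j$. It exists by the Radon–Nikodym theorem, because $Y_j$ has a positive density. Away from atoms, the density of $X$ with respect to $\bigotimes_jP_j$ is
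$$\sum w_1(x_1)\cdots w_m(x_m)\,F\big(g_1(x_1),\dots,g_m(x_m)\big),\tag{11}$$
summed over all choices of one branch per coordinate.

For each $j$, choose a set $E_j$ with $P_j(E_j)>0$ on which the set of branches with positive weight is constant in both models. It is finite and nonempty in each model. We keep only these branches. Subtracting (11) for the two models gives finitely many signed *terms* whose sum vanishes almost everywhere on $E=\prod_jE_j$.

The branches need not be continuous, but we can give them analytic coordinates.

**Lemma 8.** *After shrinking $E_j$ to a subset of positive measure, there is a Borel map $z:E_j\to\mathbb R^d$ such that all branches and weights are real-analytic functions of $z(x)$, and no nonzero analytic function on $\mathbb R^d$ vanishes at $z(x)$ for a set of $x$ of positive measure.*

*Proof.* The first property holds when $z$ lists all branches and weights. Among all subsets of positive measure and maps with this property, choose one with minimal $d$. Branches are injective and $P_j$ has no atoms, so $d\ge1$.

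The zero set of a nonzero analytic function $\psi$ is covered by the sets $\{\partial^\alpha\psi=0,\ \nabla\partial^\alpha\psi\ne0\}$. It is hence covered by countably many analytically embedded copies of $\mathbb R^{d-1}$. If the second property failed, one copy would contain $z(x)$ for a set of positive measure. This contradicts minimality. □

We now regard branches and weights as analytic functions on $\mathbb R^d$. The branches are nonconstant. Two branches, from the same or different models, are *equivalent* if $\bar g=\alpha g+\beta$ for constants $\alpha\ne0$ and $\beta$. By the definition of the weights, then $\bar w=|\alpha|w$ almost everywhere on $E_j$.

For a coordinate $j$, we divide the terms into *$j$-classes*. All terms from models in which $j$ is not linked form one class. The other terms are grouped by the equivalence class of their $j$-th branch.

**Lemma 9.** *If a set of terms sums to zero almost everywhere on $E$, then so does its intersection with each $j$-class.*

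*Proof.* Let $x^\circ$ denote the coordinates other than $j$. By Lemma 8, for almost every $x^\circ$ we have an identity on $\mathbb R^d$,
$$\sum_rc_r(x^\circ)\,w_r\,F_r(0,g_r)\,e_r=0,\qquad e_r:=H^{(r)}_{s_r(x^\circ)}(g_r).\tag{12}$$
Here $r$ runs over the given terms, $g_r$ and $w_r$ are the $j$-th branch and weight, $s_r$ lists the other branches, and $c_r(x^\circ)\in\mathbb R$. As the weights are positive, the preimage under $s_r$ of a Lebesgue null set is null.

Restrict (12) to a polynomial curve $\mathbb R\to\mathbb R^d$ through a given rational point. By interpolating finitely many further points, we ensure that all branches remain nonconstant and that inequivalent branches remain inequivalent. It suffices to prove the claim on this curve for almost every $x^\circ$, since the rational points are countable and dense.

We work in the fraction field of the complex-valued analytic functions on $\mathbb R$. Let $\mathbb L$ be the smallest subfield closed under differentiation that contains $\mathbb C$, all $g_r$, $w_r$ and $F_r(0,g_r)$, and the fields of Lemma 7(1) composed with the respective $g_r$. It is countably generated and does not depend on $x^\circ$. It contains the logarithmic derivative of every $e_r$.

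Nonzero functions with logarithmic derivative in $\mathbb L$ are linearly independent over $\mathbb L$, provided that no two have their ratio in $\mathbb L$. Indeed, let $u_1+\dots+u_k=0$ be a shortest relation, with the coefficients absorbed into the $u_i$. Then $\sum_i(u_i'/u_i-u_1'/u_1)u_i=0$ is shorter, so every $u_i/u_1$ is constant, a contradiction. Consequently (12) splits into vanishing subsums, one for each class of the relation $e_r/e_{\bar r}\in\mathbb L$.

It remains to show that if $r$ and $\bar r$ lie in different $j$-classes, then $e_r/e_{\bar r}\notin\mathbb L$ for almost every $x^\circ$. Otherwise, one finitely generated subfield of $\mathbb L$ contains this ratio for a non-null set of $x^\circ$. For every $N$, we can successively pick $N$ points of this set whose images under $s_r$ and $s_{\bar r}$ are generic, for whichever of the two terms have $j$ linked.

If both do, Lemma 7(3) shows that the subfield has transcendence degree at least $N-2m-1$. If only one does, the other function $e$ is constant, and Lemma 7(2) gives the lower bound $N$. Both are impossible for large $N$. □

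### B.3. Matching the Gaussians

*Proof of Theorem 3.* Suppose that a coordinate $j$ is linked in only one model. The terms of the other model then form a $j$-class, and sum to zero by Lemma 9. This is impossible, as they all have the same strict sign. So both models have the same unlinked coordinates. We marginalize these out, and may assume that all coordinates are linked in both.

Fix branches $g=(g_1,\dots,g_m)$ of the first model, and apply Lemma 9 to each coordinate in turn. The terms whose branches are all equivalent to those of $g$ sum to zero. Each has branches $\Delta_rg+\beta_r$, with $\Delta_r$ invertible and diagonal, and weight $|\det\Delta_r|\prod_jw_j$. Dividing by $\prod_jw_j$ gives
$$\sum_{r\text{ in model }1}|\det\Delta_r|\,F(\Delta_ry+\beta_r)=\sum_{r\text{ in model }2}|\det\Delta_r|\,F'(\Delta_ry+\beta_r),\tag{13}$$
where $F'$ is the wrapped density of the second model. This holds for $y=g(x)$ in a set of positive Lebesgue measure. Both sides are entire, so it holds on $\mathbb C^m$.

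Expand $F$ and $F'$ as sums over their lattices. Each side of (13) becomes a sum of Gaussian densities $\varphi_C(y-\mu)$, with finitely many covariances $C$ and with means in finitely many lattice cosets. Let $n(C,\mu)$ be the multiplicity on the left minus that on the right.

Choose $\xi\in\mathbb R^m$ such that $\xi^\top C^{-1}\xi$ separates the covariances and, for each $C$, $\xi^\top C^{-1}\mu$ separates the means. At $y=iu\xi$ with $u$ real, (13) reads
$$\sum_Ce^{u^2\xi^\top C^{-1}\xi/2}\sum_\mu n(C,\mu)\,\varphi_C(\mu)\,e^{iu\,\xi^\top C^{-1}\mu}=0.$$
The inner sums are bounded and almost periodic in $u$. The one with the fastest growing prefactor must tend to zero, so all its coefficients vanish. Repeating this argument gives $n(C,\mu)=0$ for all $C$ and $\mu$.

The left side of (13) contains $\varphi_R(y)$, and hence so does the right side. Thus $R=\Delta_r^{-1}R'\Delta_r^{-1}$ for some $r$. Both matrices have unit diagonal, so the diagonal entries of $\Delta_r$ are $\pm1$. □

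*Proof of Corollary 4.* Assumption 1 is preserved when a variable is rescaled and its sensor is adjusted accordingly. Standardizing both models and applying Theorem 3 gives $\Sigma'=\Delta\Sigma\Delta$. Conversely, if this holds, then the sensors $\tau$ and $\tau\circ\Delta^{-1}$ give the same distribution.

If $X_i$ and $X_j$ are independent, apply Theorem 3 to this pair with $\tau'=\tau$ and $R'=I$. It gives $\Sigma_{ij}=0$. The converse is immediate. □
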